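# Setpoint control of bilinear systems from noisy data: the LMI design is a hyperbolic contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the equilibrium input is unknown, the linear matrix inequality (LMI) of Bisoffi, Steeman and De Persis steers every bilinear system consistent with noisy data from a guaranteed ellipsoid towards a smaller one around the setpoint. We ask what happens inside the smaller ellipsoid. We prove that, whenever their program is feasible, each closed loop is a contraction on the whole guaranteed ellipsoid, in the hyperbolic metric of that ellipsoid. Each closed loop thus has exactly one equilibrium there and converges to it at an explicit rate, which cannot be improved in general. The possible equilibria form a set given in closed form by the data, and the contraction result has a discrete-time counterpart. These conclusions are due to the conservatism of the LMI. Under the Lyapunov inequality that the LMI is meant to enforce, even a single-input closed loop can contain the Lorenz attractor, or approximate on a compact set any smooth scalar differential equation of order at least two.

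## I. Introduction

Noisy data determine a set of models, so a controller designed from them must work for a whole family of plants. For bilinear plants, a standard route is to treat the state in the bilinear term as a bounded uncertainty, eliminate it by Petersen's lemma [1], and solve an LMI for a gain and an invariant ellipsoid [2], [3].

Bisoffi, Steeman and De Persis [4] take this route for setpoint control. They show that, unless the data identify the plant, no constant input makes the setpoint an equilibrium of all consistent systems. They therefore certify two concentric ellipsoids, of which the inner one attracts the outer one. Their theorem is silent on the motion in the inner ellipsoid, where the plant spends its operating life. A quadratic closed loop could have several equilibria there, oscillate, or be chaotic. For the power converter studied in [4], these outcomes differ greatly from a constant offset.

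We show that the Lyapunov argument of [4] permits all of these behaviors, and that the LMI derived from it excludes them.

*Related literature.* Later designs for bilinear systems reduce conservatism through rational feedback or sums of squares, see [5], [6], [7]. They certify stability of a known equilibrium, or robust invariance. Convergence to an unknown steady state is the subject of contraction theory [8], [9], and under periodic forcing it does not follow even from global exponential stability [10].

Data-driven designs obtain such incremental properties by imposing dedicated conditions. Those in [11], [12] assume a constant input matrix and use a constant metric. State-dependent metrics are sought numerically, for polynomial systems in [13], [14] and for bilinear Koopman models in [15]. Here no condition is added and the metric is explicit.

The mechanism behind our result is classical in complex analysis [16], [17], [18], see Remark 1. It is related to the recent study [19] of contraction in the Kobayashi metric for systems with complex state. To our knowledge, it has not been noticed that invariance LMIs for real bilinear systems activate this mechanism.

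*Contribution.* We assume that the regressor data matrix has full row rank.

1. Every solution of the program in [4] makes all consistent closed loops contractive on the guaranteed ellipsoid (Theorem 1). This gives a unique steady state and, for constant parameters without online noise, the exact smallest attracting set (Corollary 1). Theorem 2 covers discrete time.
2. In continuous time, this fails for the unrelaxed Lyapunov condition with one input. It also fails with two inputs if the Kronecker structure discarded in [4] is retained (Theorem 3).
3. The continuous-time rate is optimal. On a family of plants, the certified contraction region extends arbitrarily farther along one axis than any compact invariant region on which a smooth controller achieves contraction in a fixed norm (Proposition 1).

*Structure.* Section II recalls the design and poses the question. Section III answers it for the LMI, and Section IV for the conditions from which the LMI is derived. Section V contains examples.

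*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\otimes$ for the Kronecker product and $(v,w)$ for stacked vectors. We set $\operatorname{Tp}M:=M+M^\top$ and, for $P\succ0$, $|v|_P:=(v^\top P^{-1}v)^{1/2}$. Blocks fixed by symmetry are denoted by $\star$.

## II. Data, problem statement, preliminary reformulations

The plant is
$$x^\circ=Z_\star^\top\nu(x,u)+e,\qquad \nu(x,u):=(x,\;u,\;u\otimes x,\;1),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, noise $e$ and unknown $Z_\star^\top=[A_\star\ B_\star\ C_\star\ d_\star]$. Here $x^\circ$ stands for $\dot x$ or $x^+$.

Arrange $T$ samples of $x^\circ$, $\nu(x,u)$ and $e$ as the columns of $X_1$, $W_0$ and $E_0$. The first two matrices are measured, and $E_0E_0^\top\preceq\Xi\Xi^\top$ for a known $\Xi$.

**Assumption 1.** The rows of $W_0$ are linearly independent.

Define
$$\mathbf A:=W_0W_0^\top,\qquad \boldsymbol\zeta:=\mathbf A^{-1}W_0X_1^\top,\qquad \mathbf Q:=\Xi\Xi^\top-(X_1-\boldsymbol\zeta^\top W_0)(X_1-\boldsymbol\zeta^\top W_0)^\top .$$
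By [4, Lemma 1], which builds on [20], $\mathbf Q\succeq0$ and the matrices $Z^\top=[A\ B\ C\ d]$ consistent with the data form the compact set
$$\mathcal C=\{(\boldsymbol\zeta+\mathbf A^{-1/2}\Upsilon\mathbf Q^{1/2})^\top:\ \|\Upsilon\|\le1\}.\tag{2}$$

Given a setpoint $\bar x$, let $\tilde x:=x-\bar x$ and $u=K\tilde x+\bar u$. The closed loop associated with $Z$ is
$$\tilde x^\circ=F\tilde x+C(K\tilde x\otimes\tilde x)+r,\tag{3}$$
where $F:=A+C(\bar u\otimes I_n)+(B+C(I_m\otimes\bar x))K$. The residual is $r:=Z^\top\nu(\bar x,\bar u)+e$ in continuous time, and $r:=Z^\top\nu(\bar x,\bar u)+e-\bar x$ in discrete time.

Fix $\gamma\ge0$. A pair of measurable signals $(Z(\cdot),e(\cdot))$, defined for all times, is *admissible* if $Z(t)^\top\in\mathcal C$ and $|r(t)|^2\le\gamma$ for all $t$. The first design step in [4] selects $\bar u$ and the least $\gamma$ such that
$$|r|^2\le\gamma\quad\text{for all }Z^\top\in\mathcal C\text{ when }e=0.\tag{4}$$

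To state the second step, let
$$G:=\begin{bmatrix}P\\Y\\(I_m\otimes\bar x)Y+(\bar u\otimes I_n)P\\0\end{bmatrix},\qquad H:=\begin{bmatrix}0\\0\\I_m\otimes P\\0\end{bmatrix}.$$
Given $\eta\in(0,1)$, one seeks $P\succ0$, $Y$ and positive scalars $\sigma,\tau,\lambda,\Lambda$ such that
$$\tau\gamma\le\eta\sigma,\tag{5a}$$
$$\begin{bmatrix}
\operatorname{Tp}\{G^\top\boldsymbol\zeta\}+\sigma P+\Lambda\mathbf Q&\star&\star&\star&\star\\
I&-\tau I&\star&\star&\star\\
H^\top\boldsymbol\zeta&0&-\lambda I_m\otimes P&\star&\star\\
\lambda Y&0&0&-\lambda I&\star\\
\mathbf A^{-1/2}G&0&\mathbf A^{-1/2}H&0&-\Lambda I
\end{bmatrix}\preceq0.\tag{5b}$$
Up to one Schur complement, (5b) is the continuous-time inequality of [4, Thm. 3], with $\sigma=-s$ and $\tau=\tau_\gamma$. It is an LMI for fixed $\sigma$ and $\lambda$. The scalar constraints in [4] amount to $\epsilon+\tau\gamma\le\eta\sigma$ for a given $\epsilon>0$, so they imply (5a).

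With a solution we associate
$$K:=YP^{-1},\qquad \mu:=\sigma-\tau\gamma\ge(1-\eta)\sigma>0,\qquad \mathcal B_c:=\{x:|x-\bar x|_P^2\le c\}.$$
The conclusion of [4, Thm. 3] is that $\mathcal B_\eta$ is asymptotically stable and attracts $\mathcal B_1$.

**Problem 1.** Determine which long-term behaviors of (3) are possible in $\mathcal B_\eta$ when (5) holds, and which are possible when only the Lyapunov condition behind (5) holds.

We need two preliminaries. For distinct $z,w$ in the closed unit ball, let
$$a:=1-z^\top w,\qquad b:=\sqrt{(1-|z|^2)(1-|w|^2)},\qquad \delta(z,w):=\sqrt{\frac{a-b}{a+b}},\tag{6}$$
and set $\delta(z,z):=0$. In the open ball, $a/b=\cosh\varrho$, where $\varrho$ is the distance in the Klein model of hyperbolic space. Thus $\delta=\tanh(\varrho/2)$. On $\mathcal B_1$ we use
$$\delta_P(x,y):=\delta\big(P^{-1/2}(x-\bar x),\,P^{-1/2}(y-\bar x)\big).$$

**Lemma 1.** In (6), we have $a>b\ge0$, $a+b\le2$, and
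$$\tfrac12|z-w|\le\delta(z,w)\le\min\Big\{1,\frac{|z-w|}{a+b}\Big\}.\tag{7}$$

*Proof.* From $b\le1-\frac12(|z|^2+|w|^2)$ we get $a-b\ge\frac12|z-w|^2$ and $a+b\le2-\frac12|z+w|^2$. This proves the first claims and the lower bound. The upper bounds follow from $b\ge0$ and
$$(a+b)^2\delta^2=a^2-b^2=|z-w|^2+(z^\top w)^2-|z|^2|w|^2\le|z-w|^2.\qquad\square$$

**Lemma 2.** If (5b) holds, then every $Z^\top\in\mathcal C$ satisfies
$$\operatorname{Tp}\{FP\}+\sigma P+\tau^{-1}I+\lambda Y^\top Y+\lambda^{-1}C(I_m\otimes P)C^\top\preceq0.\tag{8}$$

*Proof.* This retraces steps of [4]. Let $L:=\mathbf A^{-1/2}[G\ 0\ H\ 0]$ and $N:=\mathbf Q^{1/2}[I\ 0\ 0\ 0]$. Take the Schur complement of the last block of (5b) and use
$$\operatorname{Tp}\{L^\top\Upsilon N\}\preceq\Lambda^{-1}L^\top L+\Lambda N^\top N\qquad(\|\Upsilon\|\le1).$$
By (2), the leading four-by-four block matrix is negative semidefinite when $\Lambda\mathbf Q$ is deleted and $\boldsymbol\zeta$ is replaced by $Z$. Since $Z^\top G=FP$ and $Z^\top H=C(I_m\otimes P)$, another Schur complement gives (8). $\square$

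## III. Closed-loop behavior under the LMI

The next result answers the first half of Problem 1. It puts no restriction on $\eta\in(0,1)$, on the dimensions, or on which solution of (5) is used.

**Theorem 1.** Under Assumption 1, let (5) hold and let $(Z(\cdot),e(\cdot))$ be admissible. The continuous-time closed loop (3) has the following properties.

(i) The set $\mathcal B_1$ is forward invariant. Any two solutions $x,y$ that start in $\mathcal B_1$ at time $t_0$ satisfy, for $t\ge t_0$,
$$\delta_P(x(t),y(t))\le e^{-\mu(t-t_0)/2}\,\delta_P(x(t_0),y(t_0)).\tag{9}$$
In particular, $|x(t)-y(t)|_P\le2e^{-\mu(t-t_0)/2}$.

(ii) Exactly one solution $x_\infty$ stays in $\mathcal B_1$ for all $t\in\mathbb R$. It lies in $\mathcal B_\eta$, and every solution with $x(t_0)\in\mathcal B_1$ satisfies
$$|x(t)-x_\infty(t)|_P\le\frac{2}{1-\sqrt\eta}\,e^{-\mu(t-t_0)/2}\,|x(t_0)-x_\infty(t_0)|_P.\tag{10}$$

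(iii) If $(Z,e)$ is constant, then $x_\infty$ is an equilibrium. If $(Z,e)$ is periodic, then $x_\infty$ is periodic with that period.

*Proof.* The idea is to evaluate the certificate on two states at once.

*Step 1: a two-point identity.* Let $z:=P^{-1/2}\tilde x$ and
$$\hat F:=P^{-1/2}FP^{1/2},\qquad \hat K:=\lambda^{1/2}KP^{1/2},\qquad \hat C:=\lambda^{-1/2}P^{-1/2}C(I_m\otimes P^{1/2}).$$
With time arguments omitted, (3) becomes
$$z^\circ=f(z):=\hat Fz+\hat C(\hat Kz\otimes z)+P^{-1/2}r.\tag{11}$$
Multiplying (8) on both sides by $P^{-1/2}$ gives
$$D:=-\big(\operatorname{Tp}\hat F+\sigma I+\tau^{-1}P^{-1}+\hat K^\top\hat K+\hat C\hat C^\top\big)\succeq0.$$
Define
$$\psi(z):=\Big(D^{1/2}z,\ \ \hat C^\top z-\hat Kz\otimes z,\ \ \tau^{-1/2}P^{-1/2}z-\tau^{1/2}r,\ \ \sqrt{\tau(\gamma-|r|^2)}\Big).$$
Expand $\psi(z)^\top\psi(w)$ using $(\hat Kz\otimes z)^\top(\hat Kw\otimes w)=(z^\top\hat K^\top\hat Kw)(z^\top w)$. The terms with $\hat C\hat C^\top$ and $\tau^{-1}P^{-1}$ cancel, which leaves
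$$\psi(z)^\top\psi(w)=-z^\top f(w)-w^\top f(z)-\sigma z^\top w-(z^\top\hat K^\top\hat Kw)(1-z^\top w)+\tau\gamma .$$
Hence any two solutions $z,w$ of (11) satisfy, for almost all $t$,
$$\frac{d}{dt}(1-z^\top w)=\mu+\psi(z)^\top\psi(w)+\big(z^\top\hat K^\top\hat Kw-\sigma\big)(1-z^\top w).\tag{12}$$

*Step 2: invariance.* Take $w=z$ and $V:=|z|^2$ in (12):
$$\dot V=-\mu-|\psi(z)|^2+(\sigma-|\hat Kz|^2)(1-V).$$
Thus $\dot V\le-\mu/2$ whenever $V$ lies in a fixed neighborhood of $1$. A solution with $V(t_0)\le1$ therefore exists and has $V(t)<1$ for all $t>t_0$. Along it,
$$\dot V\le\tau\gamma-\sigma V\le-\sigma(V-\eta).$$

*Step 3: contraction.* Let $z,w$ start at distinct points of the closed ball, and let $a,b$ be as in (6). For $t>t_0$ we have $a\ge b>0$. By (12),
$$\frac{\dot a}{a}=\frac{\mu+\psi(z)^\top\psi(w)}{a}+z^\top\hat K^\top\hat Kw-\sigma .$$
Apply (12) also to the pairs $(z,z)$ and $(w,w)$. The arithmetic-geometric mean inequality gives
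$$\begin{aligned}
\frac{\dot b}{b}&=\frac12\left(\frac{\mu+|\psi(z)|^2}{1-|z|^2}+\frac{\mu+|\psi(w)|^2}{1-|w|^2}\right)+\frac{|\hat Kz|^2+|\hat Kw|^2}{2}-\sigma\\
&\ge\frac{\mu+|\psi(z)||\psi(w)|}{b}+z^\top\hat K^\top\hat Kw-\sigma .
\end{aligned}$$
Subtracting and using $a\ge b$, we obtain $\dot a/a-\dot b/b\le-\mu(a-b)/(ab)$. Since $a+b\le2$,
$$\frac{d}{dt}\delta^2=\frac{2ab}{(a+b)^2}\Big(\frac{\dot a}{a}-\frac{\dot b}{b}\Big)\le-\frac{2\mu}{a+b}\,\delta^2\le-\mu\delta^2 .$$
The function $\delta(z(t),w(t))$ is continuous at $t_0$ because $a(t_0)>0$. Integration gives (9), and (7) gives the rest of (i).

*Step 4: steady state.* We use the usual argument for convergent systems [9]. For $j\in\mathbb N$, let $x_j$ be the solution with $x_j(-j)=\bar x$. By (i), this sequence is uniformly Cauchy on compact intervals. Its limit $x_\infty$ is a solution in $\mathcal B_1$ defined on $\mathbb R$.

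Letting $t_0\to-\infty$ in (i) proves uniqueness. Doing the same after integrating $\dot V\le-\sigma(V-\eta)$ proves $x_\infty(t)\in\mathcal B_\eta$. Then $a\ge1-\sqrt\eta$ for the pair $(x,x_\infty)$, so (10) follows from (7) and (9).

Finally, a time shift that preserves $(Z,e)$ preserves $x_\infty$, by uniqueness. This proves (iii). $\square$

For time-invariant plants, we can now replace $\mathcal B_\eta$ by the exact limit set. Write $\nu_x:=\nu(x,K(x-\bar x)+\bar u)$.

**Corollary 1.** Under Assumption 1, let (4) and (5) hold and let $e=0$. For each $Z^\top\in\mathcal C$, the closed loop has a unique equilibrium $x_Z$ in $\mathcal B_1$. It is exponentially stable and attracts $\mathcal B_1$. These equilibria form the set
$$\mathcal X:=\big\{x\in\mathcal B_1:\ (\boldsymbol\zeta^\top\nu_x)(\boldsymbol\zeta^\top\nu_x)^\top\preceq(\nu_x^\top\mathbf A^{-1}\nu_x)\,\mathbf Q\big\}\subseteq\mathcal B_\eta .\tag{13}$$
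Hence $\mathcal X$ is the smallest closed set that attracts $\mathcal B_1$ for every constant $Z^\top\in\mathcal C$.

*Proof.* In view of Theorem 1, only the formula for $\mathcal X$ needs proof. Let $\beta:=|\mathbf A^{-1/2}\nu_x|$. By (2), as $Z^\top$ ranges over $\mathcal C$, the vector $(Z-\boldsymbol\zeta)^\top\nu_x$ fills the ellipsoid $\{\beta\mathbf Q^{1/2}p:|p|\le1\}$. Its support function is $p\mapsto\beta|\mathbf Q^{1/2}p|$, so it contains a vector $v$ if and only if $vv^\top\preceq\beta^2\mathbf Q$. Take $v=-\boldsymbol\zeta^\top\nu_x$. $\square$

Theorem 1(i) also shows that every nonempty forward invariant subset of $\mathcal B_1$ attracts all of $\mathcal B_1$. Accuracy and basin can therefore be certified with unrelated Lyapunov functions.

**Remark 1 (Origin of the argument).** A real matrix inequality remains valid on complex vectors. Inequality (8) therefore makes the closed-loop flow send the *complexified* ellipsoid strictly into itself. The Earle–Hamilton theorem [16] states that a holomorphic map sending a bounded domain into a subset at positive distance from its boundary has a unique, attracting fixed point; see [17] for flows. Once the complexification is noticed, the qualitative statement on equilibria can be deduced from that theory. Identity (12) is a continuous-time version of the kernel decompositions in [18]. These ideas guided our proof, which is self-contained and yields the optimal rate.

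### A. Discrete time

The discrete-time program for an unknown equilibrium input is not stated in [4]. We use (5a) together with
$$\begin{bmatrix}
-(1-\sigma)P&\star&\star&\star&\star&\star\\
0&-\tau I&\star&\star&\star&\star\\
0&0&-\lambda I_m\otimes P&\star&\star&\star\\
\lambda Y&0&0&-\lambda I&\star&\star\\
\boldsymbol\zeta^\top G&I&\boldsymbol\zeta^\top H&0&\Lambda\mathbf Q-P&\star\\
\mathbf A^{-1/2}G&0&\mathbf A^{-1/2}H&0&0&-\Lambda I
\end{bmatrix}\preceq0.\tag{14}$$
The first block forces $\sigma\le1$, so $0<\mu\le1$.

**Theorem 2.** Replace (5b) by (14). Then Theorem 1 and Corollary 1 hold in discrete time, with $(1-\mu)^{(t-t_0)/2}$ in place of $e^{-\mu(t-t_0)/2}$, and with $\boldsymbol\zeta^\top\nu_x-x$ in place of $\boldsymbol\zeta^\top\nu_x$ in (13).

*Proof.* Argue as in Lemma 2, with $L=\mathbf A^{-1/2}[G\ 0\ H\ 0\ 0]$ and $N=\mathbf Q^{1/2}[0\ 0\ 0\ 0\ I]$. Then take Schur complements of $-\lambda I$ and $-P$. Evaluating the result on the vector $\big(P^{-1/2}z,\ r,\ \lambda^{-1/2}(I_m\otimes P^{-1/2})p\big)$ gives
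$$(1-\sigma)|z|^2-|\hat Kz|^2+|p|^2+\tau|r|^2-|\hat Fz+\hat Cp+P^{-1/2}r|^2\ge0\tag{15}$$
for all $(z,p,r)$. Write this quadratic form as $|M(z,p,r)|^2$ with $M$ linear, and set
$$\psi(z):=\Big(M(z,\hat Kz\otimes z,r),\ \sqrt{\tau(\gamma-|r|^2)}\Big),\qquad\varphi(z):=\big(\sqrt{1-\sigma},\ \hat Kz\big).$$
The bilinear form associated with (15) yields, for $f$ in (11),
$$1-f(z)^\top f(w)=\mu+\psi(z)^\top\psi(w)+\varphi(z)^\top\varphi(w)\,(1-z^\top w).\tag{16}$$
For $w=z$ and $V=|z|^2\le1$, this gives $V^+\le1-\mu$ and $V^+-\eta\le(1-\sigma)(V-\eta)$.

Now take $z,w$ in the closed ball with $f(z)\ne f(w)$. Let $a_+,b_+,\delta_+$ be the quantities (6) for their images, and put $c_0:=|\psi(z)||\psi(w)|$ and $c_1:=|\varphi(z)||\varphi(w)|$. By (16) and the Cauchy–Schwarz inequality,
$$a_+\le\mu+c_0+c_1a,\qquad b_+\ge\mu+c_0+c_1b .$$
Since $a\ge b\ge0$, it follows that $(a_+-\mu)b\le(b_+-\mu)a$, that is, $a_+b-ab_+\le-\mu(a-b)$. Therefore
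$$\delta_+^2-\delta^2=\frac{2(a_+b-ab_+)}{(a_++b_+)(a+b)}\le-\frac{2\mu}{a_++b_+}\,\delta^2\le-\mu\delta^2 .$$
Step 4 of Theorem 1 now applies with these estimates. So does the proof of Corollary 1, with the equilibrium equation $Z^\top\nu_x=x$. $\square$

**Remark 2 (Other designs).** The strict LMIs of [4, Thms. 1 and 2], where the equilibrium input is known, imply (5b) and (14), respectively, for small $\sigma$ and large $\tau$. Theorems 1 and 2 then apply to the actual plant with $\gamma=0$.

Linearity of the feedback is not essential either. Suppose that $x^+$ and $u$ are linear in $(x,p)$ and that, for some $\Gamma\succeq0$ and $\sigma\in(0,1]$,
$$|x^+|_P^2\le(1-\sigma)|x|_P^2+p^\top(\Gamma\otimes P^{-1})p-u^\top\Gamma u\qquad\forall(x,p).$$
If the loop closed by $p=u\otimes x$ is well posed for $|x|_P\le1$, it satisfies (16) with $\mu=\sigma$ and $\varphi=(\sqrt{1-\sigma},\Gamma^{1/2}u)$, so it is contractive there. The gain-scheduled rational design of [5, Thm. 4] implies an inequality of this form.

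## IV. Closed-loop behavior under the Lyapunov condition

We turn to the second half of Problem 1, in continuous time. Consider two conditions on $(K,P,\sigma,\tau)$, each required for all $Z^\top\in\mathcal C$:
$$2\tilde x^\top P^{-1}\big(F\tilde x+C(K\tilde x\otimes\tilde x)+r\big)\le-\sigma|\tilde x|_P^2+\tau|r|^2\qquad\forall\,|\tilde x|_P\le1,\ \forall r,\tag{L}$$
$$\operatorname{Tp}\{FP+C(I_m\otimes\tilde y)KP\}+\sigma P+\tau^{-1}I\preceq0\qquad\forall\,|\tilde y|_P\le1.\tag{S}$$
Completing squares gives (8) $\Rightarrow$ (S) $\Rightarrow$ (L). If (4) holds and $\tau\gamma<\eta\sigma$, then (L) already yields the conclusion of [4, Thm. 3].

Condition (S) decouples the two occurrences of the state in the bilinear term. Passing to (8) also discards the structure of $I_m\otimes\tilde y$, a loss pointed out in a footnote of [4].

For $m=1$ there is no such structure. Petersen's lemma [1] states that $M+\operatorname{Tp}\{L^\top\Upsilon N\}\prec0$ for all $\|\Upsilon\|\le1$ if and only if $M+\lambda^{-1}L^\top L+\lambda N^\top N\prec0$ for some $\lambda>0$. So, for $m=1$, the strict form of (S) gives (8) with $\lambda$ depending on $Z$, and the proof of Theorem 1 applies to each constant $Z$. We show that (L) with one input and (S) with two inputs behave very differently.

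We use the following datasets, whose samples may come from separate experiments.

**Lemma 3.** Let $\bar x=0$, $d_\star=0$ and $\gamma,h>0$. Take one sample at each of the $T=2^{n+m}$ points $(x,u)\in\{-h,h\}^{n+m}$, with $E_0=0$ and the bound $\Xi\Xi^\top=T\gamma I$. Then Assumption 1 holds, and:

(a) $[A\ B\ C]=[A_\star\ B_\star\ C_\star]+O(1/h)$ uniformly on $\mathcal C$ as $h\to\infty$;

(b) $[A_\star\ B_\star\ C_\star\ d]\in\mathcal C$ whenever $|d|^2\le\gamma$;

(c) the least bound in (4) is $\gamma$, attained at $\bar u=0$.

*Proof.* The rows of $W_0$ are orthogonal, and
$$\mathbf A=T\operatorname{diag}(h^2I_{n+m},\,h^4I_{mn},\,1),\qquad\boldsymbol\zeta=Z_\star,\qquad\mathbf Q=T\gamma I.$$
Then (2) gives (a) and (b). It also gives $\max_{\mathcal C}|Z^\top\nu(0,\bar u)|=|B_\star\bar u|+\sqrt{\gamma(1+|\bar u|^2/h^2)}$, which proves (c). $\square$

**Lemma 4.** Let $\eta\in(0,1)$ and let $\Omega\subset\mathbb R^n$ be bounded. Consider
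$$\dot x=A_0x+(k^\top x)Jx+d_0,\qquad\operatorname{Tp}A_0\preceq-2I,\qquad J=-J^\top\ne0.\tag{17}$$
There are single-input data as in Lemma 3 and $(K,P,\sigma,\tau)$ such that (L) holds, $\tau\gamma<\eta\sigma$, $\Omega\subset\mathcal B_\eta$, and (17) is the closed loop of an element of $\mathcal C$. The same is true with (S) in place of (L), using $m=\operatorname{rank}J$ inputs.

*Proof.* Take $A_\star=A_0$, $B_\star=0$ and $\gamma>|d_0|^2$. Set $P=R^2I$, $\sigma=1$ and $\tau=2/R^2$, with $R$ so large that $\tau\gamma<\eta$ and $\Omega\subset\mathcal B_\eta$.

For (L), take $C_\star=J$ and $K=k^\top$. At $[A_\star\ B_\star\ C_\star]$, the left side of (L) times $R^2$ is at most
$$-2|x|^2+2x^\top r\le-\tfrac32|x|^2+2|r|^2 .$$
The right side times $R^2$ is $-|x|^2+2|r|^2$. By Lemma 3(a), other elements of $\mathcal C$ add at most $O(1/h)|x|^2$ on $\mathcal B_1$. So (L) holds for large $h$.

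For (S), factor $J=J_1K$ with $K\in\mathbb R^{m\times n}$, and define $C_\star(u\otimes x):=(k^\top x)J_1u$. Then $C_\star(I_m\otimes\tilde y)K=(k^\top\tilde y)J$ is skew-symmetric. At $[A_\star\ B_\star\ C_\star]$, the matrix in (S) is thus at most $-\frac12R^2I$. So (S) holds on $\mathcal C$ for large $h$.

In both cases, Lemma 3(b) with $d=d_0$ gives the closed loop (17). $\square$

**Theorem 3.** Fix any $\eta\in(0,1)$. For each behavior below, there are single-input data satisfying Assumption 1, and a controller satisfying (4), (L) and $\tau\gamma<\eta\sigma$, such that the closed loop of some $Z^\top\in\mathcal C$ has that behavior with $e=0$.

(i) The closed loop has $n=3$ and is a translate of the classical Lorenz system, with its attractor in $\mathcal B_\eta$.

(ii) Let $q\ge2$, $g\in C^1(\mathbb R^q,\mathbb R)$, a closed ball $\mathcal K\subset\mathbb R^q$ and $\varepsilon>0$ be given. For some $n$, the closed loop has a forward invariant manifold that attracts all solutions exponentially. This manifold is the image of a polynomial embedding of $\mathbb R^q$ that maps $\mathcal K$ into $\mathcal B_\eta$, and the dynamics on it are
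$$\dot\xi=(\xi_2,\dots,\xi_q,g(\xi))+\Delta(\xi),\qquad\|\Delta\|_{C^1(\mathcal K)}<\varepsilon.\tag{18}$$

Both behaviors also occur under (S), with $m=2$ in (i) and with some $m\le n$ in (ii).

*Proof.* By Lemma 4, it suffices to realize each behavior in the form (17).

(i) Take
$$A_0=\begin{bmatrix}-10&10&0\\-10&-1&0\\0&0&-8/3\end{bmatrix},\quad J=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix},\quad k=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad d_0=\begin{bmatrix}0\\0\\-304/3\end{bmatrix}.$$
Then $\operatorname{Tp}A_0\preceq-2I$ and $\operatorname{rank}J=2$. After the standard shift to $(x_1,x_2,x_3+38)$, system (17) is the Lorenz system [21] with parameters $(10,28,8/3)$. It has a strange attractor [22], which we take as $\Omega$.

(ii) We first obtain (18) with polynomial feedback. Let $F_0:=-\operatorname{diag}(2,\dots,q+1)$ and $b_0:=(1,\dots,1)$. This pair is controllable, so there are an invertible $\Theta$ and a vector $\alpha$ with
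$$\Theta^{-1}F_0\Theta\xi=(\xi_2,\dots,\xi_q,\alpha^\top\xi),\qquad\Theta^{-1}b_0=(0,\dots,0,1).$$
Choose a polynomial $\pi$ such that $\pi(\xi)+\alpha^\top\xi$ is within $\varepsilon/2$ of $g$ in $C^1(\mathcal K)$. Choose a unit vector $s_0\perp b_0$ and put
$$J_0:=b_0s_0^\top-s_0b_0^\top,\qquad r_0:=-F_0s_0,$$
so that $J_0s_0=b_0$. In the system $\dot s=F_0s+uJ_0s+r_0$, substitute $s=s_0+\theta\Theta\xi$ and $u=\theta\pi(\xi)$. This gives
$$\dot\xi=\big(\xi_2,\dots,\xi_q,\alpha^\top\xi+\pi(\xi)\big)+\theta\,\pi(\xi)\,\Theta^{-1}J_0\Theta\xi,$$
which has the form (18) for small $\theta>0$.

We now make the feedback linear by a Carleman lifting [23], which is exact here. Write
$$u=u_0+v,\qquad v=\sum_{j=1}^\ell k_j^\top s^{\otimes j},$$
with $u_0$ constant, and put $F_1:=F_0+u_0J_0$. For a matrix $M$ with $q$ rows, let $M^{[j]}:=\sum_{i=1}^jI_{q^{i-1}}\otimes M\otimes I_{q^{j-i}}$. For $c>0$, let $\iota(s):=(cs,\,c^2s^{\otimes2},\dots,c^\ell s^{\otimes\ell})$.

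If $\dot s=(F_1+vJ_0)s+r_0$ for any signal $v$, the product rule shows that $x=\iota(s)$ solves
$$\dot x_j=\big(F_1^{[j]}+vJ_0^{[j]}\big)x_j+c\,r_0^{[j]}x_{j-1},\qquad j=1,\dots,\ell,\quad x_0:=1.\tag{19}$$
Regard (19) as a system in free vectors $x_j\in\mathbb R^{q^j}$. It reads $\dot x=A_0x+vJx+d_0$, where $J=\operatorname{diag}(J_0^{[1]},\dots,J_0^{[\ell]})$ is skew-symmetric. The diagonal blocks of $\operatorname{Tp}A_0$ are at most $-4I$ and the other blocks are $O(c)$. Hence $\operatorname{Tp}A_0\preceq-2I$ for small $c$.

The feedback $v=k^\top x:=\sum_jc^{-j}k_j^\top x_j$ turns (19) into (17). It makes $\iota(\mathbb R^q)$ forward invariant, with dynamics (18) in the coordinate $\xi$.

For attractivity, let $x$ be any closed-loop solution. It is bounded in forward time because $x^\top Jx=0$. Put $v:=k^\top x$ and $s:=x_1/c$. The first equation in (19) gives $\dot s=(F_1+vJ_0)s+r_0$, so $\iota(s)$ solves (19) with the same signal $v$. The error $\omega:=x-\iota(s)$ thus obeys $\dot\omega=(A_0+vJ)\omega$, and $|\omega(t)|\le e^{-t}|\omega(0)|$. Finally, take $\Omega=\iota(s_0+\theta\Theta\mathcal K)$. $\square$

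Hyperbolic equilibria and periodic orbits persist under $C^1$-small perturbations. So (L) allows any finite number of them in $\mathcal B_\eta$, however small $\eta$ is. Part (ii) is in the spirit of the universality of energy-preserving quadratic systems [24], here with damping and a single input.

Theorem 3 matters for less conservative designs. A method that enforces (L) or (S) exactly keeps the stated guarantee of [4], but it can lose convergence to a steady state.

## V. Examples

Our first example shows that the rate in Theorem 1 is optimal and that a constant metric cannot replace the hyperbolic one. Fix $\sigma>\tau>0$ and $\eta\in(\tau/\sigma,1)$. For $R>0$, consider the plant
$$\dot x_1=-a_1x_1+ux_1,\qquad\dot x_2=a_2x_2-2a_2R^{-2}u,\tag{20}$$
where $a_1:=\frac{\sigma+\tau}2+\frac1{\tau R^2}$ and $a_2:=\sigma+\frac{R^2}\tau$. Use the data of Lemma 3 with $\gamma=1$, so that $\mu=\sigma-\tau$.

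**Proposition 1.** For each $R$ and all large $h$, program (5) has a solution with these $\sigma,\tau$ and with $P=\operatorname{diag}(R^2,R^{-2})$, $K=[0\ \ R^2]$. Moreover:

(i) For some $Z^\top\in\mathcal C$, the closed-loop Jacobian at $x_Z$ has an eigenvalue that tends to $-\mu/2$ as $R\to\infty$.

(ii) Apply to (20) any time-invariant $C^1$ state feedback, static or with finite-dimensional dynamics. Let $\mathcal S$ be a compact forward invariant set on which the closed-loop Jacobian is everywhere Hurwitz. Then all points of $\mathcal S$ with $x_1=0$ satisfy $x_2<2a_1/R^2$. In contrast, $\mathcal B_1$ contains $(0,1/R)$.

*Proof.* Take $\lambda=1/\tau$. For the plant itself, $F=-\operatorname{diag}(a_1,a_2)$, $C=\operatorname{diag}(1,0)$ and $Y=[0\ \ 1]$. The left side of (8) equals $-\operatorname{diag}(1/\tau,\sigma/R^2)\prec0$. Hence the leading four-by-four block matrix of (5b), without $\Lambda\mathbf Q$, is negative definite and independent of $h$.

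The last rows of $G$ and $H$ vanish, so the matrix $L$ in the proof of Lemma 2 is $O(1/h)$. With $\Lambda=1/h$, both $\Lambda\mathbf Q$ and $\Lambda^{-1}L^\top L$ are $O(1/h)$. Thus (5b) holds for large $h$.

(i) Take $d=(0,1)$ in Lemma 3(b). The point $(0,1/a_2)$ is an equilibrium, and it lies in $\mathcal B_1$ because $a_2^2\ge4\sigma R^2/\tau>R^2$. The Jacobian there has the eigenvalue $R^2/a_2-a_1$, which tends to $\tau-\frac{\sigma+\tau}2=-\frac\mu2$.

(ii) The hyperplane $x_1=0$ is invariant. If $\mathcal S$ meets it, take a point of the intersection with the largest $x_2$. Forward invariance forces $\dot x_2\le0$ there, that is, $u\ge R^2x_2/2$. The first row of the Jacobian at that point is $[u-a_1\ \ 0\ \cdots\ 0]$, so $u<a_1$. Hence $x_2<2a_1/R^2$. $\square$

By (i), no larger rate depending only on $\sigma$ and $\tau\gamma$ is valid in (10), whatever the constant in front. Exponential contraction in a fixed norm requires a Hurwitz Jacobian. By (ii), $\mathcal B_1$ therefore extends along the positive $x_2$-axis at least $R/(2a_1)$ times as far as any compact invariant region with such a certificate. This factor is unbounded as $R\to\infty$.

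Our second example is the Ćuk converter of [4, Sec. V], for which we use the reported values and perform no new computation. The program is reported feasible with $\sigma=0.03316$, $\eta=0.1$ and $\epsilon=10^{-3}$, so
$$\mu\ge(1-\eta)\sigma+\epsilon>0.0308 .$$
Given that feasibility, the same controller makes every consistent model converge from all of $\mathcal B_1$ to a single point of (13), at rate at least $0.0154$. The remaining error is a constant offset.

## VI. Conclusion

Every feasible solution of the setpoint program in [4] certifies contraction in the hyperbolic metric of its own guaranteed ellipsoid, and the same holds for a discrete-time version of the program. Each consistent time-invariant system thus settles at one equilibrium, in general different from the setpoint, and the data determine the set of these equilibria exactly. The Lyapunov condition behind the program gives no such guarantee, since it admits chaos with a single input. The relaxations that lead to the LMI are what rule this out.

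## References

[1] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Systems & Control Letters*, vol. 8, 1987.

[2] M. V. Khlebnikov, "Quadratic stabilization of bilinear control systems," *Automation and Remote Control*, vol. 77, 2016.

[3] A. Bisoffi, C. De Persis, P. Tesi, "Data-based stabilization of unknown bilinear systems with guaranteed basin of attraction," *Systems & Control Letters*, vol. 145, 2020.

[4] A. Bisoffi, D. M. Steeman, C. De Persis, "Setpoint control of bilinear systems from noisy data," arXiv:2404.03594, 2024.

[5] R. Strässer, J. Berberich, F. Allgöwer, "Control of bilinear systems using gain-scheduling: Stability and performance guarantees," arXiv:2304.04486, 2023.

[6] Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, F. Allgöwer, "A Koopman set-membership approach for nonlinear data-driven control with stability guarantees," arXiv:2606.01378, 2026.

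[7] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338, 2026.

[8] W. Lohmiller, J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[9] A. Pavlov, A. Pogromsky, N. van de Wouw, H. Nijmeijer, "Convergent dynamics, a tribute to Boris Pavlovich Demidovich," *Systems & Control Letters*, vol. 52, 2004.

[10] A. Duvall, E. Sontag, "Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs," arXiv:2310.03241, 2023.

[11] Z. Hu, C. De Persis, P. Tesi, "Enforcing contraction via data," arXiv:2401.07819, 2024.

[12] Y. Liu, M. Guo, "Data-driven nonlinear output regulation via data-enforced incremental passivity," arXiv:2506.06079, 2025.

[13] E. M. Aylward, P. A. Parrilo, J.-J. E. Slotine, "Stability and robustness analysis of nonlinear systems via contraction metrics and SOS programming," *Automatica*, vol. 44, 2008.

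[14] A. Oliveira, J. Zheng, M. Sznaier, "Convex data-driven contraction with Riemannian metrics," preprint, 2024.

[15] T. de Jong, M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[16] C. J. Earle, R. S. Hamilton, "A fixed point theorem for holomorphic mappings," *Proc. Symposia in Pure Mathematics*, vol. 16, 1970.

[17] S. Reich, D. Shoikhet, *Nonlinear Semigroups, Fixed Points, and Geometry of Domains in Banach Spaces*, Imperial College Press, 2005.

[18] J. A. Ball, T. T. Trent, V. Vinnikov, "Interpolation and commutant lifting for multipliers on reproducing kernel Hilbert spaces," *Operator Theory: Advances and Applications*, vol. 122, 2001.

[19] S. Sarkar, "Contraction analysis of holomorphic dynamical systems via the intrinsic Kobayashi metric," arXiv:2608.07551, 2026.

[20] A. Bisoffi, C. De Persis, P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 2022.

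[21] E. N. Lorenz, "Deterministic nonperiodic flow," *Journal of the Atmospheric Sciences*, vol. 20, 1963.

[22] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Foundations of Computational Mathematics*, vol. 2, 2002.

[23] W. J. Rugh, *Nonlinear System Theory: The Volterra/Wiener Approach*, Johns Hopkins University Press, 1981.

[24] F. Torres de Lizaur, "Chaos in the incompressible Euler equation on manifolds of high dimension," *Inventiones Mathematicae*, vol. 228, 2022.
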